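\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uc}{\mathfrak{u}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
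\allowdisplaybreaks

\begin{document}
\title{Sharp limits to road risk mitigation in kinetic-controlled hydrodynamics near uniform traffic flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far local driver-assist controls can lower the speed variance in the Boltzmann-type traffic model of Tosin and Zanella without invalidating its first order hydrodynamic description. Validity is understood near uniform flows: small perturbations stay small and converge to entropy solutions, for all times and past shocks. For regular controls with non-degenerate equilibria, we prove that validity follows from strict spectral stability and fails when there is a growing mode. Validity on a density interval $[\rho_1,\rho_2]$ forces the flux to be increasing. If the control is affine in the speeds, as the model predictive ones are, it also forces the variance to be at least $\rho^{-1}\int_{\rho_1}^\rho r^2V'(r)^2\,dr$, where $V$ is the speed diagram. Conversely, take a smooth strictly decreasing diagram whose flux has positive slope, any positive penetration rate, and sufficiently weak human interactions and noise. We construct randomised, unpenalised controls which approximate the diagram and keep the hydrodynamics valid. Affine ones approach the bound. Non-affine ones, which use a few slow vehicles as a signal, make the variance arbitrarily small.

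\medskip
\noindent{\bf Keywords:} Boltzmann-type equations, driver-assist control, hydrodynamic limit, entropy solutions, speed variance

\medskip
\noindent{\bf Mathematics Subject Classification:} 35Q20, 35L65, 35B35, 35Q93, 90B20
\end{abstract}

\section{Introduction}
Kinetic theory links the behaviour of pairs of vehicles to that of the traffic stream, and so it can predict what an in-vehicle device does to the whole road. Tosin and Zanella~\cite{TZ} followed this route for driver-assist vehicles. They corrected a fraction $p$ of the binary interactions by a feedback control and drew two conclusions from the resulting Boltzmann-type equation. First, the control lowers the equilibrium variance of the speeds, their measure of road risk. Second, on large scales the density obeys $\partial_t\rho+\partial_x(\rho V(\rho))=0$, where $V$ is the equilibrium mean speed. One of their controls leaves $V$ unchanged, so that risk seems to be removed at no macroscopic cost. The second conclusion rests on a local equilibrium closure, which is formal in~\cite{TZ} and in later developments such as~\cite{DTZ,PTZ}. In this paper we ask how small the variance can be made if the closure is to remain true.

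There are known warnings. Local interactions and non-negative speeds cannot send information upstream, which is one motivation for Enskog-type and non-local models~\cite{CT,KW}. Herty, Puppo, Roncoroni and Visconti~\cite{HPRV} computed the Chapman--Enskog diffusion of BGK traffic models and found it negative in congestion. In~\cite{HPV} this coefficient and the speed variance are used as two indicators of the effect of autonomous cars. In the positive direction, the convergence theorems past shocks known to us rely on special structure, typically quasi-monotonicity or a convex entropy~\cite{AB,Bouchut,CLL,Natalini}. Other results require a smooth limit~\cite{CY,Yong}. No H-theorem or comparison principle is available for the equation of~\cite{TZ}.

We answer the question near uniform flows, for controls with a regular transition kernel and non-degenerate equilibria. Where the flux decreases, no such control makes the closure true. On an interval $[\rho_1,\rho_2]$ where the speed decreases and the flux increases, the least variance allowed to controls which are affine in the speeds is
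\[ \cR_V(\rho):=\frac1\rho\int_{\rho_1}^\rho r^2V'(r)^2\,dr, \]
while for general controls it is zero. Both values are infima. They are approached, for every $p>0$, by randomised and unpenalised controls, when human interactions and noise are weak and an arbitrarily small $C^1$ error on $V$ is allowed. The controls of~\cite{TZ} are affine. With the coefficients used for illustration there, they leave every density unstable in the quasi-invariant regime, whatever the penetration rate.

The gap between the two values is due to signalling. Density waves are slower than the mean speed, and something must carry them backwards through the stream. Under an affine control this job falls to the spread of the speeds, the very quantity one wants to suppress. A non-affine control can hand it to a small group of slow vehicles, whose number tells the others how fast to go. This recalls Witsenhausen's example~\cite{Witsenhausen}, where a non-linear controller beats all linear ones by using the state as a communication channel.

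Controls which beat $\cR_V$ cannot have equilibria that increase pointwise with the density, so the monotone theory does not apply to them. We therefore prove that strict spectral stability alone implies the hydrodynamic limit for data of small oscillation. The main tool is an exponential of the cumulative vehicle count. It combines the transformation of Hopf~\cite{Hopf} with an interaction form of the kind introduced by Bony~\cite{Bony}. The limit is identified through its Hamilton--Jacobi equation, as in~\cite{KP} for non-local conservation laws.

The paper is organised as follows. Section~\ref{sect:model} sets up the model and states the main theorem. Section~\ref{sect:closure} relates the closure to spectral stability. Section~\ref{sect:lower} derives the obstructions and applies them to the controls of~\cite{TZ}. Section~\ref{sect:design} constructs the nearly optimal controls, and Section~\ref{sect:concl} collects the conclusions.

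\section{Kinetic description of controlled traffic}
\label{sect:model}
\subsection{Binary interactions and admissible controls}
Fix $J=[\rho_1,\rho_2]\subset(0,1)$. Following~\cite{TZ}, a vehicle with speed $v$ which meets a leader with speed $w$ takes the speed
\begin{equation}
 v'=v+\gamma(I+\Theta\uc)+D\eta,\qquad I=P+P(1-P)w-v,\qquad D=a(\rho)\sqrt{v(1-v)},
 \label{eq:rule}
\end{equation}
while the leader keeps its own. Here $P=(1-\rho)^\mu$ with $\mu>0$, the function $a>0$ is smooth, and $\Theta\sim\operatorname{Bernoulli}(p)$ is drawn anew at each interaction. The noise is $\eta=\sqrt\gamma\,\tilde\eta$, where $\tilde\eta$ is centred, has variance $\lambda$ and has a smooth density supported in $[-b,b]$. We assume throughout that
\begin{equation}
 b^2\bar a^2<2\underline P,\qquad \bar a:=\max_Ja,\quad \underline P:=\min_J\min\{P,(1-P)^2\}.
 \label{eq:noise}
\end{equation}
Choose $b_0$ with $b\bar a/2<b_0<\underline P/(b\bar a)$ and put $\cV_\gamma:=[b_0^2\gamma,1-b_0^2\gamma]$. Let $\gamma$ be small and $\rho$ be near $J$. On $\cV_\gamma$ the quantity $|\eta\,\partial_vD|$ is bounded by a constant less than $1$, so the uncontrolled rule is increasing in $v$. At the end points the inward drift is at least $\gamma(\underline P-o(1))$ and the noise is at most $\gamma(b\bar ab_0+o(1))$. Hence the uncontrolled rule maps $\cV_\gamma$ into itself for all $w\in[0,1]$.

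A \emph{control} is a possibly random function $\uc(v,w;\rho)$, independent of $\Theta$ and $\eta$. It is \emph{affine} if its expectation is affine in $(v,w)$. The model predictive controls of~\cite{TZ} are
\begin{equation}
 \uc=\frac{\gamma}{\nu+\gamma^2}(V_d-v-\gamma I),
 \label{eq:mpc}
\end{equation}
with $V_d=w$ (binary variance control) or $V_d=v_d(\rho)$ (desired speed control). Our first requirement on a control is the following.
\begin{itemize}
\item[(A1)] There is a compact interval $\cV\subset(0,1)$ such that, for $v,w\in\cV$ and $\rho$ near $J$, the law of $v'$ has a density $T(z|v,w;\rho)$ supported in $\cV$. It is smooth in $(z,\rho)$, with derivatives bounded uniformly in $(v,w)$.
\end{itemize}
Write $\rho[f]=\int_\cV f\,dv$ and $j[f]=\int_\cV vf\,dv$. In hydrodynamic variables the Boltzmann-type equation of~\cite{TZ} reads
\begin{equation}
 \partial_tf+v\partial_xf=\frac1\epsilon Q(f),\qquad Q(f)=\frac\rho2\bigl(G(f)-f\bigr),\qquad
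 G(f)(z)=\frac1\rho\iint T(z|v,w;\rho)f(v)f(w)\,dv\,dw,
 \label{eq:Boltz}
\end{equation}
with $\rho=\rho[f]$ and $x\in\R$. Solutions are bounded Borel functions which satisfy~\eqref{eq:Boltz} along characteristics. By contraction they exist locally in time, are unique, preserve the sign, and continue while they stay uniformly close to an equilibrium.

By Schauder's theorem, $G$ has a non-negative fixed point of each mass $\rho$ near $J$. The second requirement is that space homogeneous traffic is non-degenerate.
\begin{itemize}
\item[(A2)] For each $\rho\in J$ there is only one non-negative equilibrium $\cM_\rho$ of mass $\rho$. Zero is an algebraically simple eigenvalue of $\cL_\rho:=Q'(\cM_\rho)$, and the rest of the spectrum lies in $\{\Re s<0\}$.
\end{itemize}
A control is \emph{admissible} if (A1) and (A2) hold. By compactness of $G$ and the implicit function theorem, $\cM_\rho$ is then a smooth curve of non-negative equilibria for $\rho$ near $J$. The flux, the speed diagram and the speed variance are
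\[ F(\rho)=\rho V(\rho):=j[\cM_\rho],\qquad \Sigma(\rho):=\frac1\rho\int_\cV(v-V(\rho))^2\cM_\rho\,dv. \]

\subsection{Stable and unstable densities}
We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the pairing and the norm of $L^2(\cV)$. We have $\cL_\rho=\cK-\rho/2$, where $\cK$ has a bounded kernel which is Lipschitz in its first variable. So, for real $\xi$, the spectrum of $\cL_\rho-i\xi v$ in $\{\Re s>-\rho/2\}$ consists of isolated eigenvalues with bounded eigenfunctions. Moreover, in the operator norms of $L^1$ and $L^2$,
\begin{equation}
 (s+\rho/2+i\xi v)^{-1}\cK\to0\qquad\text{as } |s|+|\xi|\to\infty,\ \Re s\ge0,
 \label{eq:HF}
\end{equation}
because the multiplier is bounded and tends to zero in measure.

The kernel of $\cL_\rho$ is spanned by $e_\rho:=\partial_\rho\cM_\rho$, and $\rho[e_\rho]=1$. Let $\chi_\rho$ be the solution of
\[ \cL_\rho^*\chi_\rho=F'(\rho)-v,\qquad(\chi_\rho,e_\rho)=0. \]
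Second order perturbation theory~\cite{Kato} gives the eigenvalue of $\cL_\rho-i\xi v$ which issues from zero:
\begin{equation}
 s_0(\xi)=-iF'(\rho)\xi-\cD(\rho)\xi^2+O(\xi^3),\qquad \cD(\rho)=\bigl((v-F'(\rho))\chi_\rho,e_\rho\bigr).
 \label{eq:branch}
\end{equation}
We call $\rho$, or $\cL_\rho$, \emph{stable} if $\cD(\rho)>0$ and $\cL_\rho-i\xi v$ has no eigenvalue with $\Re s\ge0$ for real $\xi\ne0$. We call it \emph{unstable} if for some real $\xi$ there is an eigenvalue with $\Re s>0$. In particular, $\cD(\rho)<0$ implies instability.

\subsection{The risk mitigation problem}
\begin{definition}
\label{def:closure}
The \emph{closure holds} at $\bar\rho$ if there are $\delta_*,C>0$ with the following properties, for all non-negative data such that $\|f_0^\epsilon-\cM_{\bar\rho}\|_\infty\le\delta_*$.
\begin{itemize}
\item[(C1)] The solution of~\eqref{eq:Boltz} is global, and $\|f^\epsilon(t)-\cM_{\bar\rho}\|_\infty\le C\|f_0^\epsilon-\cM_{\bar\rho}\|_\infty$ for all $t,\epsilon>0$.
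\item[(C2)] If $\rho[f_0^\epsilon]\to\rho_0$ weakly-$*$ as $\epsilon\to0$, then $\rho[f^\epsilon(t)]\to\rho(t)$ weakly-$*$ for every $t$, and $j[f^\epsilon]\to F(\rho)$ weakly-$*$ in space and time. Here $\rho$ is the Kruzhkov entropy solution of $\partial_t\rho+\partial_xF(\rho)=0$ with datum $\rho_0$.
\end{itemize}
\end{definition}
The data may be discontinuous and out of local equilibrium, and $F$ need not be concave.

\begin{theorem}[Least risk compatible with the closure]
\label{theo:main}
Assume~\eqref{eq:noise}. For every admissible control:
\begin{itemize}
\item[(i)] if the closure holds at $\rho\in J$, then $F'(\rho)>0$;
\item[(ii)] if the control is affine and the closure holds at every density in $J$, then $\Sigma\ge\cR_V$ on $J$.
\end{itemize}
Conversely, let $V_0$ be smooth near $J$, with $0<V_0<1$, $V_0'<0$ and $(\rho V_0)'>0$ on $J$. Let $p\in(0,1]$ and $\alpha>0$. For all sufficiently small $\gamma$ there are two admissible randomised controls, each satisfying $\|V-V_0\|_{C^1(J)}\le\alpha$ and making the closure hold at every density in $J$, such that:
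\begin{itemize}
\item[(iii)] the first is affine and has $\Sigma\le\cR_{V_0}+\alpha$ on $J$;
\item[(iv)] the second has $\Sigma\le\alpha$ on $J$.
\end{itemize}
\end{theorem}
One may take for $V_0$ the diagram $P/(P+(1-P)^2)$ of uncontrolled traffic, on an interval where its flux has positive slope.

\section{Validity of the local equilibrium closure}
\label{sect:closure}
This section uses only (A1) and (A2), and not the form of the rule~\eqref{eq:rule}.

\begin{theorem}[Spectral criterion]
\label{theo:closure}
Let the control be admissible, let $\bar\rho\in J$ and set $\bar f=\cM_{\bar\rho}$.
\begin{itemize}
\item[(a)] If $\bar\rho$ is stable, the closure holds at $\bar\rho$. If also $F''(\bar\rho)\ne0$, then for small $\delta_*$ one has in (C2) that $f^\epsilon\to\cM_{\rho(t,x)}$ strongly in $L^2_{\rm loc}$.
\item[(b)] If $\bar\rho$ is unstable, the closure does not hold at $\bar\rho$. More precisely, there is $c>0$ with the following property. For each $t_0>0$ there are non-negative data with $\|\partial_x^n(f_0^\epsilon-\bar f)\|_\infty\to0$ for all $n\ge0$, whose solutions exist up to time $t_0$ and satisfy
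\[ \liminf_{\epsilon\to0}\|f^\epsilon(t_0)-\bar f\|_{L^2((0,1)\times\cV)}\ge c. \]
\end{itemize}
\end{theorem}

Until Section~\ref{sect:growing} the density $\bar\rho$ is stable. We drop the subscript $\bar\rho$, and constants depend only on $T$ and $\bar\rho$ unless indicated.

\subsection{Exponentials of the vehicle count}
By rescaling we take $\epsilon=1$. Let $f$ be a solution with $\|f-\bar f\|_\infty\le\delta$ on $[0,t_*]$, where $\delta$ is small. For $|k-\bar\rho|\le2\delta$ put $g=(f-\cM_k)/\delta$ and $g^\perp=g-\rho[g]e$. Then $\|g\|_\infty\le L$ for a constant $L$, and
\begin{equation}
 \partial_tg+v\partial_xg=\cL_kg+\cN,\qquad\|\cN\|\le C\delta\|g\|^2.
 \label{eq:g}
\end{equation}
We first show that $g$ is close to the kernel of $\cL$ on average.

\begin{lemma}
\label{lem:weight}
For each $\alpha>0$ there are $\beta_\alpha,C_\alpha>0$ with the following property. Let $\delta\le\beta_\alpha$ and $0\le t_0<t_1\le t_*$. Let $\Omega(t,x)>0$ be integrable in $x$, with $|\nabla\log\Omega|\le\beta_\alpha$. Then
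\[ \int_{t_0}^{t_1}\!\!\int\Omega\|g^\perp\|^2\,dx\,dt\le\alpha\int_{t_0}^{t_1}\!\!\int\Omega\|g\|^2\,dx\,dt+C_\alpha\int\bigl(\Omega(t_0,x)+\Omega(t_1,x)\bigr)dx. \]
\end{lemma}
\begin{proof}
For all real $\omega,\xi$ and all $h\in L^2(\cV)$ we claim that
\[ \|h^\perp\|^2\le\frac\alpha2\|h\|^2+C_\alpha\|(i\omega+i\xi v-\cL)h\|^2. \]
For small $|\omega|+|\xi|$ this follows from $\|h^\perp\|\le C\|\cL h\|$. For the other values, $i\omega+i\xi v-\cL$ has a uniformly bounded inverse, by stability and~\eqref{eq:HF}.

Take $h=\Omega^{1/2}g$ on $[t_0,t_1]$. Extend it to $t>t_1$ by $e^{-(t-t_1)}h(t_1,x-v(t-t_1),v)$, and symmetrically to $t<t_0$. Apply the claim to the Fourier transform of $h$ in $(t,x)$. The two extensions contribute the boundary terms. On $[t_0,t_1]$ equation~\eqref{eq:g} gives $\|(\partial_t+v\partial_x-\cL)h\|\le C\beta_\alpha\|h\|$, and it remains to take $\beta_\alpha$ small.
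\end{proof}

The vehicle count $N$ is defined by $\partial_xN=-\rho[f]$, $\partial_tN=j[f]$ and $N(0,0)=0$. The function $W=(N+kx-F(k)t)/\delta$ satisfies $\partial_xW=-\rho[g]$ and $\partial_tW=j[g]$. For a small $\beta>0$ set
\[ U^\pm=e^{\pm\beta W},\qquad\cU^\pm=U^\pm\bigl(1\pm\beta(\chi_k,g)\bigr),\qquad\cJ^\pm=U^\pm\bigl(F'(k)\pm\beta(v\chi_k,g)\bigr). \]
Then $\frac12U^\pm\le\cU^\pm\le\frac32U^\pm$, and $|\cJ^\pm|\le A\,\cU^\pm$ for a constant $A$ independent of $\beta$. Pairing~\eqref{eq:g} with $\chi_k$ gives
\begin{equation}
 \partial_t(\chi_k,g)+\partial_x(v\chi_k,g)=F'(k)\rho[g]-j[g]+(\chi_k,\cN).
 \label{eq:corr}
\end{equation}
Hence the terms linear in $g$ cancel in the balance of $\cU^\pm$:
\[ \partial_t\cU^\pm+\partial_x\cJ^\pm=U^\pm\bigl(\pm\beta(\chi_k,\cN)-\beta^2B_k(g)\bigr),\qquad B_k(g):=\rho[g](v\chi_k,g)-j[g](\chi_k,g). \]
The key fact is that $B_{\bar\rho}(e)=\cD>0$, by~\eqref{eq:branch}. So there are $c_0,C_0>0$ such that, when $\delta/\beta$ is small enough,
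\begin{equation}
 \partial_t\cU^\pm+\partial_x\cJ^\pm\le-\beta^2U^\pm\bigl(c_0\|g\|^2-C_0\|g^\perp\|^2\bigr).
 \label{eq:key}
\end{equation}

We now fix the parameters in the following order. In Lemma~\ref{lem:weight} we take $\alpha=c_0/(8C_0)$. All the weights below have logarithmic gradient at most $C\beta$. We fix $\beta$ so small that the lemma applies to them and that $\beta^2C_0C_\alpha\le1/24$. Finally we take $\delta\le\delta_0$, with $\delta_0$ small compared with $\beta$. From now on constants may depend on $\beta$, but not on $\delta$ or $t_*$.

\begin{proposition}[Comparison with uniform flows]
\label{prop:comp}
For $0\le t_0<t_1\le t_*$, $x_0\in\R$ and either sign,
\[ \pm W(t_1,x_0)\le\sup_{|y-x_0|\le A(t_1-t_0)}\pm W(t_0,y)+C\log(2+t_1-t_0). \]
\end{proposition}
\begin{proof}
Let $\omega=\exp\bigl(-2\beta L(|x-x_0|-A(t_1-t))_+\bigr)$, so that $\cU^\pm\partial_t\omega+\cJ^\pm\partial_x\omega\le0$. Multiply~\eqref{eq:key} by $\omega$, integrate, and use Lemma~\ref{lem:weight} with $\Omega=\omega U^\pm$. The boundary term at $t_1$ is absorbed, and we get
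\[ \int\omega U^\pm(t_1)\,dx\le C\int\omega U^\pm(t_0)\,dx. \]
Since $|\partial_xW|\le L$, the left-hand side is at least $c\,U^\pm(t_1,x_0)$. For the same reason the right-hand side is at most $C(1+t_1-t_0)$ times the supremum of $U^\pm(t_0)$ over the base of the cone. Now take logarithms.
\end{proof}

\subsection{Uniform bounds}
The next estimate replaces the maximum principle. It bounds the excess mass in any interval, uniformly in time, by doubling the space variable.

\begin{proposition}
\label{prop:excess}
If moreover $\|f(0)-\bar f\|_\infty\le\vartheta\delta$ with $0<\vartheta\le1$, then for $t\le t_*$ and $x\le y$
\[ \frac1\delta\left|\int_x^y(\rho[f]-\bar\rho)\,dx'\right|\le2\vartheta(y-x)+C\log\frac2\vartheta. \]
\end{proposition}
\begin{proof}
We prove the upper bound; the lower one follows by exchanging the signs. For $r\in[\vartheta,2\vartheta]$ take $k=\bar\rho+r\delta$ and define
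\[ m(r):=\sup_{t\le t_*}\sup_{x\le y}\frac1\delta\int_x^y(\rho[f]-k)\,dx'=\sup_{t\le t_*}\sup_{x\le y}\bigl(W(t,x)-W(t,y)\bigr). \]
The inner supremum vanishes at $t=0$, so $0\le m(r)\le2Lt_*$. We claim that for $\vartheta\le r'<r\le2\vartheta$
\begin{equation}
 m(r)\le C\log(2\ell),\qquad\ell:=1+\frac{m(r')}{r-r'}.
 \label{eq:rec}
\end{equation}

Work at level $r$ and put $Z=U^+(t,x)U^-(t,y)$. Then $Z=1$ for $y=x$, $Z\le1$ for $y-x\ge\ell$, and $Z\le e^{\beta L(x-y)}$ for $y<x$. In the next inequality the superscript $+$ refers to the point $x$ and the superscript $-$ to the point $y$. It follows from~\eqref{eq:key} and the product rule, which is justified by mollifying in $x$ and $y$:
\[ \partial_t(\cU^+\cU^-)+\partial_x(\cJ^+\cU^-)+\partial_y(\cU^+\cJ^-)\le-\frac{\beta^2}2Z\sum_{z=x,y}\bigl(c_0\|g(t,z)\|^2-3C_0\|g^\perp(t,z)\|^2\bigr). \]
Fix $x_0$, let $R=C_*\ell^2$ with a large constant $C_*\ge1/\beta$, and multiply by
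\[ \omega=\exp\left(\frac{t-|x-x_0|}R-2\beta L\operatorname{dist}(y-x,[0,\ell])\right). \]
Apply Lemma~\ref{lem:weight} with $\Omega=\omega Z$, first in $(t,x)$ for fixed $y$ and then in $(t,y)$ for fixed $x$. For $t_1\le t_*$ this gives
\begin{equation}
 \iint\omega Z\Big|_{t_1}+\int_0^{t_1}\!\!\iint\omega Z\|g(t,y)\|^2\le C\iint\omega Z\Big|_0+C\int_0^{t_1}\!\!\iint|\nabla_{t,x,y}\omega|Z.
 \label{eq:two}
\end{equation}
The first term on the right is at most $CR\ell$. The region $y-x\notin[0,\ell]$ contributes at most $CR^2e^{t_1/R}$ to the second term.

In the strip $0\le y-x\le\ell$ the weight does not depend on $y$, and $|\nabla\omega|\le2\omega/R$. Since $Z=1$ on the diagonal and $|\partial_y\sqrt Z|\le\beta\sqrt Z\|g(t,y)\|$, we have
\[ \int_x^{x+\ell}Z\,dy\le2\ell+2\beta^2\ell^2\int_x^{x+\ell}Z\|g(t,y)\|^2\,dy. \]
For large $C_*$ the contribution of the last term is absorbed by the left-hand side of~\eqref{eq:two}. The term $2\ell$ contributes at most $CR\ell e^{t_1/R}$. Thus $\iint\omega Z|_{t_1}\le C\ell^4e^{t_1/R}$. As $\log(\omega Z)$ is Lipschitz, $Z(t_1,x_0,y)\le C\ell^4$ for $x_0\le y\le x_0+\ell$. This proves~\eqref{eq:rec}.

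With $r_i=\vartheta(1+2^{-i})$, inequality~\eqref{eq:rec} implies
\[ m(r_i)\le\tfrac12m(r_{i+1})+C\bigl(i+\log(2/\vartheta)\bigr),\qquad i\ge0. \]
Since $m$ is bounded, iteration gives $m(2\vartheta)\le C\log(2/\vartheta)$.
\end{proof}

\begin{proposition}
\label{prop:bound}
Property (C1) holds.
\end{proposition}
\begin{proof}
It suffices to find $\vartheta_0>0$ such that, for all small $\delta$, the bound $\|f(0)-\bar f\|_\infty\le\vartheta_0\delta$ implies $\|f(t)-\bar f\|_\infty<\delta$ for all $t$. Suppose there is none. Then there are $\delta_n,\vartheta_n\to0$ and solutions $f_n$ such that the norm of $g_n=(f_n-\bar f)/\delta_n$ is at most $\vartheta_n$ initially and reaches $1$ at a first time $t_n$. By Gronwall's lemma $t_n\to\infty$. After a translation, $|g_n|\le1$ on $[-t_n,0]$ and $|g_n(0,0,v_n)|\ge\frac12$ for some $v_n$. A subsequence converges weakly-$*$ to a bounded solution $g$ of $\partial_tg+v\partial_xg=\cL g$ on $\{t<0\}$.

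We show that $g=0$. Let $\hat\psi\in C_c^\infty(\R\setminus\{0\})$. For $S>0$ we have $\psi*g(t)=\Gamma_S*g(t-S)$, where $\hat\Gamma_S=\hat\psi\,e^{S(\cL-i\xi v)}$. By stability, $\hat\Gamma_S$ and its first two $\xi$-derivatives decay exponentially as $S\to\infty$. So the operator norm of $\Gamma_S$ tends to zero in $L^1(\R)$, and $\psi*g=0$. Being bounded, $g$ is therefore independent of $x$. By (A2) it equals $re$ for a constant $r$. Proposition~\ref{prop:excess}, applied on long intervals, gives $|r|\le2\vartheta$ for every $\vartheta>0$.

It remains to turn weak convergence into pointwise convergence. Duhamel's formula reads
\begin{equation}
 g_n(t,x,v)=\int_0^Se^{-\bar\rho\sigma/2}(\cK g_n)(t-\sigma,x-v\sigma,v)\,d\sigma+O(e^{-\bar\rho S/2}+\delta_n).
 \label{eq:Duh}
\end{equation}
Inserting it in $\cK g_n$ we find, up to the same error,
\[ \cK g_n(t,x,z)=\int_0^S\!\!\iint e^{-\bar\rho\sigma/2}\cK(z,w)\cK(w,w')g_n(t-\sigma,x-w\sigma,w')\,dw'\,dw\,d\sigma. \]
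After the change of variable $y=w\sigma$, this is the pairing of $g_n$ with an $L^1$ function which depends continuously on $(t,x,z)$. Hence $\cK g_n\to0$ locally uniformly. Then~\eqref{eq:Duh} gives $g_n(0,0,v_n)\to0$, a contradiction.
\end{proof}

\subsection{The hydrodynamic limit}
\begin{proof}[Proof of Theorem~\ref{theo:closure}(a)]
We return to hydrodynamic variables. By (C1) we can choose $\delta_*$ so that $\|f^\epsilon-\bar f\|_\infty\le\delta\le\delta_0$ at all times. The counts $N^\epsilon$ are uniformly Lipschitz, so a subsequence converges locally uniformly to a function $N$ with $N(0,x)=-\int_0^x\rho_0$. The error in Proposition~\ref{prop:comp} becomes $O(\epsilon|\log\epsilon|)$. Thus, for $|k-\bar\rho|\le2\delta$ and $0<h\le t$,
\[ \pm N(t,x)\le\sup_{|y-x|\le Ah}\pm\bigl(N(t-h,y)+k(y-x)+hF(k)\bigr). \]
Let a smooth $\varphi$ touch $N$ from above at $(t,x)$. Then $k=-\partial_x\varphi(t,x)$ satisfies $|k-\bar\rho|\le\delta$. Taking the upper sign and letting $h\to0$ we get $\partial_t\varphi\le F(-\partial_x\varphi)$. The lower sign treats contact from below. So $N$ is a Lipschitz viscosity solution of $\partial_tN=F(-\partial_xN)$. Such a solution is determined by its datum~\cite{CL}, and $-\partial_xN$ is the entropy solution with datum $\rho_0$; see~\cite{KR}, or~\cite[Theorem 3.3]{KP} for bounded data. Differentiating $N^\epsilon\to N$ proves (C2).

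Assume now $F''(\bar\rho)\ne0$. Differentiating $Q(\cM_k)=0$ twice gives $(\chi,Q''(\bar f)(e,e))=F''(\bar\rho)$. So, for small $\delta$,
\[ \operatorname{sign}(F''(\bar\rho))\,(\chi_k,\cN)\ge\delta\bigl(c\|g\|^2-C\|g^\perp\|^2\bigr). \]
Let $\Omega>0$ be an integrable weight on $[0,t_1]\times\R$ with bounded logarithmic gradient in hydrodynamic variables. Test~\eqref{eq:corr} with $\Omega$ and use Lemma~\ref{lem:weight}. The derivatives and the boundary terms contribute $O(\epsilon)$, so by (C2)
\[ \limsup_{\epsilon\to0}\iint\Omega\|f^\epsilon-\cM_k\|^2\le C\left|\iint\Omega\bigl(F(\rho)-F(k)-F'(k)(\rho-k)\bigr)\right|\le C\iint\Omega|\rho-k|^2, \]
with $C$ independent of $\Omega$. We may take $\Omega=\zeta+\alpha e^{-|x|}$, with $0\le\zeta\in C_c^\infty$ and $\alpha\to0$. Hence any weak-$*$ limit of $\|f^\epsilon-\cM_\rho\|^2$ is at most $C|\rho-k|^2$ almost everywhere, for every rational $k$ with $|k-\bar\rho|\le2\delta$. It therefore vanishes.
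\end{proof}

\subsection{Growing modes}
\label{sect:growing}
\begin{proof}[Proof of Theorem~\ref{theo:closure}(b)]
We use the bootstrap of Guo and Strauss~\cite{GS}, with $\epsilon=1$ at first. Let $\xi_0$ be an unstable frequency, and work in $X=H^1(\R/(2\pi/\xi_0)\mathbb Z;L^2(\cV))$. By~\eqref{eq:HF}, among the frequencies in $\xi_0\mathbb Z$ there is one, $\xi_1$, with an eigenvalue $s_1$ of largest real part $\omega_1>0$. By (A2), $\xi_1\ne0$. Let $g_1$ be the eigenfunction, with $\|g_1\|_\infty=1$.

Again by~\eqref{eq:HF}, the resolvent of $\cL-v\partial_x$ on $X$ is bounded on $\{\Re s\ge\frac32\omega_1\}$. On a Hilbert space this bounds the semigroup by $Ce^{3\omega_1t/2}$, by the Gearhart--Pr\"uss theorem~\cite{Pruss}. Take the non-negative datum
\[ f_0=\bar f+\delta\bigl(1+\Re(e^{i\xi_1x}g_1)\bigr). \]
The linearised solution is $g_{\rm lin}=\delta\bigl(e^{t\cL}1+\Re(e^{s_1t+i\xi_1x}g_1)\bigr)$. The non-linear remainder is quadratic in $X$, and $2\omega_1>\frac32\omega_1$. So Duhamel's formula and a continuity argument give a small $\delta_1>0$ such that
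\[ \|f-\bar f-g_{\rm lin}\|_X\le C(\delta e^{\omega_1t})^2\qquad\text{while }\delta e^{\omega_1t}\le\delta_1. \]
When $\delta e^{\omega_1t}=\delta_1$, the Fourier coefficient of $f$ at $\xi_1$ has norm at least $c\delta_1$. Choose $\delta=\delta_1e^{-\omega_1t_0/\epsilon}$ and rescale.
\end{proof}

\section{Obstructions to road risk mitigation}
\label{sect:lower}
\subsection{Congested traffic and affine controls}
The first obstruction is the one observed in~\cite{KW}. The second starts from a diffusion coefficient of the form found in~\cite{HPRV} for BGK models.

\begin{proof}[Proof of Theorem~\ref{theo:main}(i)]
Let the closure hold at $\bar\rho$, and suppose that $F'(\bar\rho)<v_{\min}:=\min\cV$. Take $f_0=\cM_{\bar\rho}$ for $x<0$ and $f_0=\cM_k$ for $x\ge0$, with $k\ne\bar\rho$ close to $\bar\rho$. By finite speed of propagation, $f^\epsilon=\cM_{\bar\rho}$ for $x<v_{\min}t$. But the entropy solution equals $k$ for $x>ct$, with some $c<v_{\min}$. This contradicts (C2). So $F'(\bar\rho)\ge v_{\min}>0$.
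\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(ii)]
For an affine control $\E[v']=A_1(\rho)v+A_2(\rho)w+A_3(\rho)$. Hence
\[ j[Q(f)]=\varkappa(\rho)\bigl(F(\rho)-j[f]\bigr),\qquad\varkappa=\frac\rho2(1-A_1-A_2). \]
It follows that $\cL_\rho^*v=\varkappa(F'-v)$. So $-\varkappa$ is in the spectrum of $\cL_\rho$ on functions of zero mass, and $\varkappa>0$ by (A2). Therefore $\chi_\rho=(v-F')/\varkappa$. Using $\int v^2\cM_\rho\,dv=\rho(V^2+\Sigma)$ in~\eqref{eq:branch} we obtain
\begin{equation}
 \varkappa\cD=\int(v-F')^2e_\rho\,dv=(\rho\Sigma)'-\rho^2(V')^2.
 \label{eq:CE}
\end{equation}
By Theorem~\ref{theo:closure}(b), $\cD\ge0$ wherever the closure holds. Now integrate from $\rho_1$ to $\rho$.
\end{proof}

\begin{remark}
The second equality in~\eqref{eq:CE} holds for every admissible control. Thus $\Sigma\ge\cR_V$ also whenever $\cM_\rho$ increases pointwise with $\rho$, which is the standing assumption of the monotone theory.
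\end{remark}

\subsection{The model predictive controls}
\begin{proposition}
\label{prop:mpc}
Let $\nu=\kappa\gamma$ with $\kappa>0$ fixed, and let $0<v_d<1$ be smooth. For small $\gamma$ the affine controls~\eqref{eq:mpc} are admissible.

Suppose that $\mu=2$, $a=\rho(1-\rho)$, $v_d=1-\rho$, $\lambda\le1$ and $b^2\le2$. Then, for either control and any $p\in[0,1]$ and $\kappa>0$, every given density in $(0,1)$ is unstable for all small $\gamma$.
\end{proposition}
\begin{proof}
For $\Theta=1$ the rule is $v'=(1-\zeta)(v+\gamma I)+\zeta V_d+D\eta$, with $\zeta=\gamma/(\kappa+\gamma)$. The argument after~\eqref{eq:noise} applies to it. So (A1) holds with $\cV=\cV_\gamma$, and $v'$ is non-decreasing in $v$ and $w$.

Let $f\ge0$ have mass $\rho$ and let $g$ have zero mass. Then
\[ (\varphi,G'(f)g)=\frac1\rho\iint\E[\varphi(v')]\bigl(g(v)f(w)+f(v)g(w)\bigr)\,dv\,dw. \]
We have $\E|\partial_vv'|=A_1$, $\E|\partial_wv'|=A_2$ and $A_1+A_2<1$. So $G'(f)$ is a strict contraction on functions of zero mass, for the norm dual to the Lipschitz seminorm. This gives the spectral part of (A2). It also gives uniqueness: $G$ is quadratic at fixed mass, so the difference of two equilibria is fixed by $G'$ at their midpoint.

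For the stated coefficients,~\eqref{eq:noise} holds on a short interval around any density. Since $D^2$ is quadratic in $v$, the equations for the first two moments of $\cM_\rho$ are closed. After division by $\gamma$ their coefficients are smooth up to $\gamma=0$. So $V$ and $\Sigma$ converge in $C^1$ to the values found in~\cite{TZ}. With $p^*=p/\kappa$ and $\sigma=1-\rho$ these are
\[ V=\frac{\sigma^2+q\sigma}d,\qquad d=1-\sigma^2+\sigma^4+q,\qquad\Sigma=\theta V(1-V),\qquad\theta=\frac{\lambda a^2}{2(1+p^*)+\lambda a^2}, \]
where $q=0$ for the binary variance control and $q=p^*$ for the desired speed control.

Since $\rho a'/a\le1$, we have $\rho\theta'\le2\theta$. Hence
\[ (\rho\Sigma)'\le\theta\bigl(3V(1-V)+\rho|V'|\bigr),\qquad\theta\le\frac{\rho^2\sigma^2}{2(1+q)}. \]
Put $y=1-\sigma^2\ge\rho$. Then $d\le1+q$, $1-V\le y(y+q)/d$ and $|V'|=n/d^2$, where
\[ n=2\sigma(1-\sigma^4)+q(1+2\sigma+\sigma^2-3\sigma^4)+q^2\ge(1+q)(2\sigma y+q). \]
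Using $\sigma^2+q\sigma\le1+q$ and $\sigma^2y(y+q)\le(2\sigma y+q)^2/4$, we conclude that
\[ \frac{(\rho\Sigma)'}{\rho^2(V')^2}\le\frac{1+q}{2n^2}\Bigl(3(1+q)\sigma^2y(y+q)+\sigma^2yn\Bigr)\le\frac38+\frac14<1. \]
By~\eqref{eq:CE}, $\cD<0$ for small $\gamma$.
\end{proof}

\begin{remark}
The binary variance control does not change $V$. If the closure is to hold on $J$, its risk mitigation factor is therefore at most $1-\cR_V/\Sigma_0$, where $\Sigma_0$ is the uncontrolled variance. This cap does not depend on the penalisation, whereas the space homogeneous bound of~\cite{TZ} tends to $1$ as $\kappa\to0$.
\end{remark}

\section{Nearly optimal driver-assist controls}
\label{sect:design}
\subsection{Controls defined by a target speed}
Let $\tau(y|v,w;\rho)$ be a probability density in $y$, for $v,w\in[0,1]$ and $\rho$ near $J$. We assume that it is supported in a fixed compact subset of $(0,1)$ and is smooth in $(y,\rho)$ with bounded derivatives. An equipped vehicle draws a target $y$ from $\tau$ and applies $\uc=(y-v)/\gamma-I$, so that $v'=y+D\eta$. For small $\gamma$, (A1) holds with $\cV=\cV_\gamma$.

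Let $G^\tau$ be defined as in~\eqref{eq:Boltz}, with $\tau$ in place of $T$ and $[0,1]$ in place of $\cV$. We call $\frac{p\rho}2(G^\tau(f)-f)$ the \emph{ideal} collision operator. Its stability does not depend on the positive factor $p/2$.

\begin{proposition}
\label{prop:transfer}
Let $p>0$. Suppose that the ideal operator satisfies (A2) and that all densities in $J$ are stable for it. Then, for small $\gamma$, the control defined by $\tau$ is admissible and all densities in $J$ are stable. As $\gamma\to0$, $V$ converges in $C^1(J)$ and $\Sigma$ converges uniformly to their ideal counterparts.
\end{proposition}
\begin{proof}
We work in $L^1(0,1)$. Let $H_{w,\rho}$ be the Markov operator of the uncontrolled rule on $\cV_\gamma$, extended by the identity outside $\cV_\gamma$. Since $D\ge c\sqrt\gamma$ on $\cV_\gamma$, differentiating the density of $v'$ shows that $\partial_\rho H_{w,\rho}$ is uniformly bounded. On compact subsets of $(0,1)$, $v'-v$ tends to zero in $C^2$ as a function of $(v,\rho)$. A change of variables then gives, uniformly in $(w,\rho)$,
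\begin{equation}
 H_{w,\rho}\,g\to g,\qquad\partial_\rho H_{w,\rho}\,g\to0,
 \label{eq:strong}
\end{equation}
first for $g\in C_c^\infty(0,1)$ and then for all $g\in L^1$. Moreover
\[ G(f)=\frac{1-p}\rho\int(H_{w,\rho}f)\,f(w)\,dw+pG^\tau_\gamma(f), \]
where $G_\gamma^\tau$ includes the noise and converges to $G^\tau$ together with its derivative.

It suffices to argue along sequences $\gamma_n\to0$ and $\rho_n\to\rho\in J$. Let $f_n$ be non-negative equilibria of mass $\rho_n$, and put $H_n=\rho_n^{-1}\int H_{w,\rho_n}f_n(w)\,dw$. These are Markov operators which tend strongly to the identity, and
\[ f_n=p\bigl(1-(1-p)H_n\bigr)^{-1}G^\tau_{\gamma_n}(f_n). \]
The functions $G^\tau_{\gamma_n}(f_n)$ are bounded in $C^1$. So $f_n$ converges in $L^1$ to the unique ideal equilibrium $f$. By~\eqref{eq:strong}, the terms of $G'(f_n)$ which come from varying the leader or the density in the uncontrolled rule sum to $o(1)$ in operator norm. Thus
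\[ \cL_n:=\frac{\rho_n}2\bigl(G'(f_n)-1\bigr)=\frac{\rho_n}2\bigl((1-p)H_n-1\bigr)+\cC_n,\qquad\cC_n\to\cC:=\frac{p\rho}2(G^\tau)'(f)\quad\text{in norm}. \]

Let $R_n=\bigl(s+i\xi v+\frac{\rho_n}2-\frac{\rho_n}2(1-p)H_n\bigr)^{-1}$. For $\Re s-|\Im\xi|\ge-p\rho/4$ it is given by a uniformly convergent Neumann series. It tends strongly to $R=(s+i\xi v+p\rho/2)^{-1}$, locally uniformly in $(s,\xi)$. Since $\cC$ is compact, $R_n\cC_n\to R\,\cC$ in norm, locally uniformly. The series also gives
\[ \|R_n\cC\|_{L^1\to L^1}\le C\|(s+i\xi v+\rho_n/2)^{-1}\cC\|_{L^1\to L^1}. \]
So, as in~\eqref{eq:HF}, the convergence is uniform on $\{\Re s\ge0,\ \xi\in\R\}$. Now $s$ is an eigenvalue of $\cL_n-i\xi v$ exactly when $1$ is an eigenvalue of $R_n\cC_n$. Outside any fixed neighbourhood of $(s,\xi)=(0,0)$ there is therefore no eigenvalue with $\Re s\ge0$ and $\xi\in\R$, for large $n$.

At the origin $R\,\cC=(G^\tau)'(f)$ has the simple eigenvalue $1$, and the $s$-derivative of this eigenvalue is $-2/(p\rho)\ne0$. Hence near the origin $\cL_n-i\xi v$ has a single eigenvalue $s_n(\xi)$. It converges to the ideal branch uniformly on a complex disc, and so with all its derivatives. Mass conservation gives $s_n(0)=0$. The kernel of $\cL_n$ is spanned by a function of non-zero mass, while its range has zero mass. So zero is algebraically simple. By~\eqref{eq:branch}, $F'$ and $\cD$ converge to their ideal values, and $\Re s_n(\xi)\le-c\xi^2$ on a fixed real interval. This proves stability and the convergence of $V$ and $\Sigma$.

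Finally, suppose that for each $n$ there are two equilibria of mass $\rho_n$. The expansion of $\cL_n$ holds equally at their midpoint. Their normalised difference has zero mass and is fixed by the corresponding $R_n\cC_n$ at the origin. By compactness, a subsequence converges to a non-zero fixed point of $(G^\tau)'(f)$ with zero mass. This contradicts (A2) for the ideal operator.
\end{proof}

Both constructions are built from the following stable blocks.

\begin{lemma}
\label{lem:markov}
Let $I_i$ be finitely many disjoint bounded intervals, let $\phi_i$ be a smooth probability density supported in $I_i$, and let $\Pi$ be an irreducible stochastic matrix. Put $\cT g=\sum_{i,l}\bigl(\int_{I_i}g\bigr)\Pi_{il}\phi_l$. Then $\rho(\cT-1)$ has on $L^1(\bigcup I_i)$ the spectral property in (A2) and is stable. Moreover $s_0'(0)=-ic$, where $c$ is the mean of the invariant density.
\end{lemma}
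\begin{proof}
The statements at $\xi=0$ follow from the Perron--Frobenius theorem and first order perturbation. An eigenfunction with $\Re s>-\rho$ satisfies $g=\rho\,\cT g/(s+\rho+i\xi v)$. Taking $L^1$ norms,
\[ 1\le\max_l\int\frac{\rho\,\phi_l}{|s+\rho+i\xi v|}\,dv. \]
This is impossible if $\Re s\ge0$ and $\xi\ne0$. For small $(s,\xi)$ it gives $\Re s\le-c'\min_l\int(\Im s+\xi v)^2\phi_l\,dv\le-d\xi^2$ with $d>0$.
\end{proof}

From now on $F_0=\rho V_0$, and $\phi$ is an even smooth probability density with narrow support. Note that $0<F_0'<V_0<1$ near $J$.

\subsection{The best affine control}
We use a smoothed form of the equilibria behind the kinetic description of scalar conservation laws by Perthame and Tadmor~\cite{PT}.

\begin{proof}[Proof of Theorem~\ref{theo:main}(iii)]
Take $\rho_0$ slightly less than $\rho_1$, and let the target law be independent of $(v,w)$:
\[ \rho\,\tau(y|\rho)=\rho_0\,\phi(y-V_0(\rho_0))+\int_{\rho_0}^\rho\phi(y-F_0'(r))\,dr. \]
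This control is affine. The ideal equilibrium is $\rho\tau$, and its mean speed is $V_0$. Its derivative in $\rho$ is $\phi(\cdot-F_0'(\rho))$. So the second equality in~\eqref{eq:CE} shows that its variance is
\[ \Var\phi+\frac1\rho\int_{\rho_0}^\rho r^2V_0'(r)^2\,dr. \]
The linearisation of $G^\tau$ is $g\mapsto\rho[g]\,\phi(\cdot-F_0'(\rho))$, to which Lemma~\ref{lem:markov} applies with a single interval. Take $\phi$ narrow and $\rho_0$ close to $\rho_1$. Then conclude by Proposition~\ref{prop:transfer} and Theorem~\ref{theo:closure}(a).
\end{proof}

\subsection{A signalling control}
We divide the vehicles by speed into $n+1$ cruising classes and one slow class, whose members we call \emph{scouts}. Fix
\[ 0<c_*<\min_JF_0',\qquad c_*<v_-<\min_JV_0,\qquad\max_JV_0<v_+<1, \]
and let $c_i=v_-+(v_+-v_-)i/n$ for $0\le i\le n$. Partition $[0,1]$ into intervals $I_*,I_0,\dots,I_n$ which contain $c_*,c_0,\dots,c_n$ in their interiors. Take $\phi$ so narrow that each $\phi_i=\phi(\cdot-c_i)$, including $\phi_*$, is supported in the interior of its interval. For a small $\theta>0$ define
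\[ m(\rho)=\theta\,\frac{v_+-V_0(\rho)}{V_0(\rho)-v_-},\qquad h(\rho)=\frac m{\rho-m},\qquad\pi(\rho)=\operatorname{Binomial}\Bigl(n,\frac\theta{\theta+m}\Bigr), \]
so that $\sum_i\pi_ic_i=V_0$. Let $\varsigma>0$ be a further small parameter. An equipped vehicle first chooses its new class as follows.
\begin{itemize}
\item From class $i$ it moves to class $i+1$ with probability $\frac\theta{2\rho}(1-\frac in)$.
\item From class $i$ it moves to class $i-1$ with probability $\frac i{2n}$, provided that the leader is a scout.
\item From class $i$ it becomes a scout with probability $\varsigma h/\rho$.
\item A scout moves to class $i$ with probability $\varsigma\pi_i/\rho$.
\end{itemize}
Otherwise it keeps its class. It then draws its target from the density $\phi_i$ or $\phi_*$ of the new class. Thus the scouts slowly record the density in their number, and the other vehicles adjust their speed to that number.

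\begin{proof}[Proof of Theorem~\ref{theo:main}(iv)]
We verify the assumptions of Proposition~\ref{prop:transfer} for the operator $\rho(G^\tau(f)-f)$. All constants are uniform for $\rho\in J$, by continuity and compactness.

\emph{Equilibria.} Let $y_*$ and $y_i$ be the masses of the classes. The cruising classes form a birth and death chain with upward rate $\frac\theta2(1-\frac in)$ and downward rate $\frac{y_*}2\frac in$. At fixed $y_*$ its invariant law is binomial with parameter $\theta/(\theta+y_*)$. In space homogeneous traffic the scout mass obeys
\begin{equation}
 \dot y_*=\varsigma\bigl(h(\rho)(\rho-y_*)-y_*\bigr).
 \label{eq:scout}
\end{equation}
At equilibrium this forces $y_*=m$. The $y_i$ then solve an invertible linear system, whose solution is $(\rho-m)\pi_i$. So the unique equilibrium is
\[ m\phi_*+(\rho-m)\sum_i\pi_i\phi_i, \]
and it does not depend on $\varsigma$. Its flux is $F_0-m(V_0-c_*)$, and its variance is at most $\frac1{4n}+\Var\phi+\frac m\rho$. Choose $n$ large, then $\phi$ narrow, then $\theta$ small. The required bounds on $V$ and $\Sigma$ then hold with $\alpha/2$. Since $c_*<F_0'<V_0$, we can also arrange that the slope $c$ of the flux satisfies
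\begin{equation}
 c_*<c<V_0.
 \label{eq:subchar}
\end{equation}

\emph{The spectrum for $\varsigma=0$.} The linearisation is affine in $\varsigma$. At $\varsigma=0$ it is block triangular on $L^1(I_*)\oplus L^1([0,1]\setminus I_*)$, because the scouts do not feel the other vehicles. The $\rho$-dependence of the probabilities contributes nothing, since the birth and death fluxes balance at equilibrium. Both diagonal blocks are of the form in Lemma~\ref{lem:markov}. Their eigenvalues near zero satisfy
\[ s_1(\xi)=-iV_0\xi+O(\xi^2),\qquad s_2(\xi)=-ic_*\xi+O(\xi^2),\qquad\Re s_l(\xi)\le-d\xi^2. \]
Outside any fixed neighbourhood of the origin in $\{\Re s\ge0,\ \xi\in\R\}$ the resolvent is uniformly bounded, by the lemma and~\eqref{eq:HF}. So there are no eigenvalues there for small $\varsigma$.

\emph{The spectrum near the origin.} The two eigenvalues near zero are the roots of a monic quadratic polynomial $\Delta$, whose coefficients are analytic in $(\xi,\varsigma)$~\cite{Kato}. Mass conservation gives $\Delta=0$ at $s=\xi=0$. Hence
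\[ \Delta=(s-s_1)(s-s_2)+\varsigma\bigl(A(\xi,\varsigma)s+i\xi B(\xi,\varsigma)\bigr) \]
with $A$ and $B$ analytic. By~\eqref{eq:scout}, the second root at $\xi=0$ is $-\varsigma(1+h)$. So $A(0,\varsigma)=1+h$, and (A2) holds. We may now insert the expansion~\eqref{eq:branch} in $\Delta=0$. The terms of order $\xi$ and $\xi^2$ give
\[ B(0,\varsigma)=(1+h)c,\qquad\varsigma(1+h)\cD=(V_0-c)(c-c_*)+O(\varsigma). \]
By~\eqref{eq:subchar}, $\cD>0$ for small $\varsigma$.

Let $\xi\ne0$ be small and real, let $\Re s\ge0$, and put $z_l=(s-s_l)^{-1}$. By partial fractions,
\[ z_1z_2\Delta=1+\varsigma(r_1z_1+r_2z_2),\qquad r_1=(1+h)\frac{V_0-c}{V_0-c_*}+O(\xi),\qquad r_2=(1+h)\frac{c-c_*}{V_0-c_*}+O(\xi), \]
uniformly in $\varsigma$. The leading terms of $r_1$ and $r_2$ are positive by~\eqref{eq:subchar}, and $\Re z_l\ge d\xi^2|z_l|^2$. Therefore
\[ \Re(r_lz_l)\ge d'\xi^2|z_l|^2-C|\xi||z_l|\ge-C'. \]
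Thus $\Re(z_1z_2\Delta)\ge1-2C'\varsigma>0$ for small $\varsigma$, and $\Delta\ne0$.

Hence all densities in $J$ are stable for the ideal operator. Fix such a $\varsigma$, take $\gamma$ small, and apply Proposition~\ref{prop:transfer} and Theorem~\ref{theo:closure}(a).
\end{proof}

\section{Summary and conclusions}
\label{sect:concl}
We have treated risk mitigation and hydrodynamic closure as a single problem for the Boltzmann-type equation of~\cite{TZ}. Near a uniform flow, and for admissible controls, strict spectral stability yields the first order model for all times and past shocks, while a growing mode invalidates it. As a consequence the two aims compete. An affine control which pushes the variance below $\cR_V$ destabilises some uniform flow, even if it leaves the fundamental diagram untouched. In the quasi-invariant regime this bound is sharp, yet it is not a limit of local control as such. Where the speed decreases and the flux increases, a small fraction of signalling vehicles removes it altogether.

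The scope of these results should be kept in mind. Convergence is proved for oscillations which are small, though independent of $\epsilon$ and of time. Marginal spectra are not decided. As in~\cite{TZ}, the event that a vehicle is assisted is drawn anew at each interaction. The constructed controls make speed changes of order one at no cost, and the scouts are slower than the density waves. They identify the least possible variance and are not proposed as driving policies. Strong shocks, permanently equipped vehicles and bounds on the control effort remain to be studied.

\end{document}
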